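# Smoothed Inductive Inference of Unambiguous Grammars from Positive Data

Claude

*Autonomous unpublished manuscript*

We consider inference in the limit from positive data when the target is obtained from an arbitrary grammar by deleting each rule independently with probability at least η. The resulting language may be presented in any order and must be identified exactly. We give a probabilistic form of Angluin's telltale condition. From it we prove that, for all η, ε > 0 and b, a single inference machine succeeds with probability at least 1 − ε for every context-sensitive grammar of ambiguity at most b, whatever its size. For fixed η and ε and simple deterministic grammars, we give a polynomial-time algorithm whose characteristic sets are quasi-polynomial in the number of rules and the thickness of the target. For deterministic finite automata they are polynomial, of degree O(1/η). For η, ε ≤ 1/4 and three or more letters, this degree is optimal up to a constant factor, and no polynomial bound holds for simple grammars. If logarithmic ambiguity is allowed, ε cannot be made arbitrarily small.

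## 1. INTRODUCTION

Gold (1967) proved that not even the regular languages can be identified in the limit from positive data. The obstacle is overgeneralization: no example refutes a guess that properly contains the true language. Angluin (1980) determined when this obstacle can be overcome. Each language must have an enumerable finite "telltale" subset that belongs to none of its proper sublanguages in the class.

Later work has gone around the obstacle in three ways. One is to restrict the class, for instance to grammars with a known number of rules (Shinohara, 1991) or with a special structure (Angluin, 1982; Yokomori, 2003; Clark and Eyraud, 2007). Another is to improve the data, by drawing it at random (Horning, 1969; Angluin, 1988) or by annotating it (Charikar, Kleinberg, and Pabbaraju, 2026). The third is to weaken the goal, to a list of guesses (Charikar, Pabbaraju, and Tewari, 2025) or to the generation of new strings (Kleinberg and Mullainathan, 2024).

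This paper keeps Gold's data and Gold's goal, and asks whether the obstacle survives a small random change in the grammar. The question is in the spirit of smoothed analysis (Spielman and Teng, 2004). An inference machine is fixed first. An adversary chooses a grammar, and each of its rules is then deleted with probability at least η. The adversary sees the outcome and presents the language of the remaining rules in any order. The machine must converge to a grammar for that language.

Our main result is that, for grammars of bounded ambiguity, the obstacle does not survive. Given η, ε and a bound on the ambiguity, one machine succeeds with probability at least 1 − ε on every context-sensitive grammar within that bound (Theorem 2). For a single distribution of targets this would be trivial, since finitely many targets carry most of the probability. Here the machine serves all grammars at once, and there is no bound on the size of the target.

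The reason is that a language can mimic a larger one on a long run of examples only by using many rules, and many specified rules are unlikely all to survive. Accidental gaps in a grammar thus supply the evidence that positive data otherwise lack.

Angluin also hoped that the study of positive data would lead to tractable inference. We obtain this for two classical families (Theorem 3). With η and ε fixed, simple deterministic grammars are inferred in polynomial time from a quasi-polynomial amount of data, measured in the number of rules and the thickness. For deterministic finite automata a polynomial amount suffices. Theorems 4 and 5 show what cannot be improved.

The closest earlier work we know is that of Trakhtenbrot and Barzdin (1973). They identify an automaton with an arbitrary transition graph and random outputs by experiments, with high probability and with no bound on its size. Freund et al. (1997) learn such automata from labeled walks, and Cheng (2026) learns uniformly random automata from labeled words. These results concern finite automata and use negative information. Simple grammars have been learned with queries by Ishizaka (1990) and by Tajima et al. (2004). We credit further borrowed techniques where they are used.

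## 2. DEFINITIONS

Fix an ordered finite alphabet Σ with at least two letters. The null string is λ. The parameters η, ε and δ are rationals strictly between 0 and 1.

Positive presentations and inference machines are as in Angluin (1980). A machine *infers* L if, on every positive presentation of L, its guesses converge to one description of L. The empty language has no presentation and counts as inferred.

A *grammar system* consists of a decidable set of *rules* and an assignment of a language L(G) to each finite set G of rules, called a *grammar*. We require that "w ∈ L(G)" be decidable and that R ⊆ G imply L(R) ⊆ L(G). Where there is a start symbol, it is fixed.

A grammar G has *ambiguity at most b* if, for each string w, at most b subsets R of G are minimal with w ∈ L(R). A context-free grammar with at most b parse trees per string has this property. So do some grammars with many parse trees: A → AA | a has ambiguity one in this sense.

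An *η-thinning* of G is a random subset **R** of G that contains each rule e independently with some probability p_e ≤ 1 − η. It is *uniform* if every p_e equals 1 − η. The p_e are otherwise arbitrary and unknown to the machine. Every probability below refers to the choice of the target alone.

## 3. CHARACTERIZING CONDITION FOR INFERENCE WITH HIGH PROBABILITY

Let L₁, L₂, … be an indexed family of recursive languages, and let 𝒫 be a set of probability distributions on it. We write **L** for a random member. We say 𝒫 is *inferrable with high probability* if from each ε one can effectively construct a machine M such that Pr_P[M infers **L**] ≥ 1 − ε for all P ∈ 𝒫.

**Condition 1.** There is an effective procedure that, given i and δ, enumerates a finite set T ⊆ L_i such that

$$\Pr\nolimits_P[\,T\subseteq \mathbf L\subsetneq L_i\,]\le\delta\qquad\text{for all }P\in\mathcal P .$$

**THEOREM 1.** *If 𝒫 satisfies Condition 1, it is inferrable with high probability. The converse holds provided one can compute from i a rational q_i > 0 such that Pr_P[**L** = L_i] ≥ q_i for some P ∈ 𝒫.*

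When 𝒫 consists of all point masses this is Angluin's Theorem 1, and the proof adapts hers.

*Proof.* Let T_i be the set enumerated for i and δ = ε2^{−i}. At stage n, guess the least i ≤ n, if there is one, such that L_i contains the sample and the sample contains the part of T_i enumerated in n steps.

Call L *bad* if T_i ⊆ L ⊊ L_i for some i. Under each P, the bad languages have probability at most ε. Suppose L is nonempty and not bad, and let j be its least index. For i < j, either L_i omits a string of L, or L ⊊ L_i and therefore T_i ⊄ L. In both cases i is rejected from some stage on. The index j is accepted from some stage on, so the guesses converge to j.

For the converse we may assume L_i is nonempty. Take a machine M whose failure probability is less than both δ and q_i. It must infer L_i. Given i and any machine that infers L_i, the construction in the second half of Angluin's proof enumerates a finite nonempty T ⊆ L_i such that the machine fails on every L with T ⊆ L ⊊ L_i. These languages therefore have probability at most δ. ∎

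## 4. GRAMMARS OF BOUNDED AMBIGUITY

We need one property of the grammar system. It says that the grammars with at most k rules have finite elasticity, in the sense of Wright (1989) and Motoki, Shinohara, and Wright (1991).

**Condition 2.** For no k do there exist strings w₀, w₁, … and grammars G₁, G₂, …, each with at most k rules, such that for all n ≥ 1 the language L(G_n) contains w₀, …, w_{n−1} but not w_n.

**THEOREM 2.** *Let a grammar system satisfy Condition 2. From η, ε and b ≥ 1 one can effectively construct an inference machine M such that, for every grammar G of ambiguity at most b and every η-thinning **R** of G,*

$$\Pr[\,M\text{ infers }L(\mathbf R)\text{ from positive data}\,]\ge 1-\varepsilon .$$

*Proof.* Index the languages of the system by their grammars. We verify Condition 1. Given i and δ, choose m with (1 − η^b)^m ≤ δ.

Start with T empty. Search for a string w ∈ L_i and a grammar F with at most bm rules such that T ⊆ L(F) and w ∉ L(F). Whenever such a pair is found, add w to T and search again. By Condition 2 only finitely many strings are added. The final set T has the following property:

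> (∗) If F has at most bm rules and T ⊆ L(F), then L_i ⊆ L(F).

Now let G have ambiguity at most b, and let 𝓔 be the event that T ⊆ L(**R**) ⊊ L_i. We reveal the fate of rules of G in m rounds, at most b rules in each. At the start of a round, let F be the set of rules already revealed to be present. It has at most bm elements.

If T ⊆ L(F), then (∗) gives L_i ⊆ L(F) ⊆ L(**R**), and 𝓔 is excluded. Otherwise choose w ∈ T − L(F). Each of the at most b minimal subsets of G generating w has a rule outside F. Select one such rule from each subset. The selected rules that were revealed earlier are absent. Reveal the others. With conditional probability at least η^b they are all absent too. In that case w ∉ L(**R**), and 𝓔 is excluded.

Thus each round excludes 𝓔 with conditional probability at least η^b, and Pr[𝓔] ≤ (1 − η^b)^m ≤ δ. Theorem 1 applies. ∎

## 5. EXAMPLES

**EXAMPLE 1.** Suppose that rules have bounded length and that the names of auxiliary symbols do not matter. Then the grammars with at most k rules generate only finitely many languages, so Condition 2 holds. This covers context-free grammars with bounded right sides, null rules included.

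**EXAMPLE 2.** Consider context-sensitive grammars, with rules α → β of any lengths satisfying 1 ≤ |α| ≤ |β|. Condition 2 holds for these by the work of Shinohara (1991). We include the short argument.

Suppose w_n and G_n violate the condition, and list the rules of each G_n in k positions, repeating rules if necessary. Pass to a subsequence along which the length of the rule in each position is either bounded or tends to infinity. After renaming nonterminals and passing to a further subsequence, the rules in the bounded positions form a fixed grammar F.

Let n belong to the subsequence. Every later grammar in it generates w_n, and in all sufficiently late ones the rules outside F are too long to be used in doing so. Hence w_n ∈ L(F) ⊆ L(G_n), a contradiction.

So Theorem 2 applies to all unambiguous context-sensitive grammars at once.

**EXAMPLE 3.** Fix a tape alphabet and a total recursive function t. Let the rules be Turing machine instructions, and let L(G) consist of the strings w that have an accepting computation of at most t(|w|) steps. Condition 2 holds as in Example 1, and a deterministic machine has ambiguity one. So one inference machine identifies, with probability at least 1 − ε, the language of an η-thinning of any deterministic machine run under this clock.

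## 6. A PROCEDURE FOR SIMPLE GRAMMARS

A *simple grammar* (Korenjak and Hopcroft, 1966) has rules A → aα, where a is a letter and α is a string of nonterminals. There is at most one rule for each pair (A, a). Such a grammar is unambiguous, and the language L(α) derived from any α is prefix-free.

A simple grammar is *right-linear* if always |α| ≤ 1. The transitions and accepting states of a deterministic finite automaton are the rules of a right-linear simple grammar for its language followed by an endmarker.

A rule is *useful* if it occurs in the derivation of some string of the language. The *thickness* τ is the maximum, over useful rules A → aα, of the length of a shortest string derivable from aα.

We use the efficiency criterion of de la Higuera (1997). A *sample* is a nonempty finite prefix-free set of nonnull strings, and its *size* is their total length. A finite set C ⊆ L is *characteristic* for L and an algorithm if the algorithm outputs one and the same grammar for L on every sample S with C ⊆ S ⊆ L. Such an algorithm infers L.

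**THEOREM 3.** *For all η and ε there is a polynomial-time algorithm, mapping each sample to a simple grammar whose language contains it, with the following property. Let G be any simple grammar with n rules and **R** any η-thinning of G. With probability at least 1 − ε, the language L(**R**) is empty or has a characteristic set of size*

$$(2n\tau\mu)^{O(\mu)},\qquad \mu=\eta^{-1}\log\frac{2n\tau}{\eta\varepsilon},$$

*where τ is the thickness of **R**. There is a second such algorithm, for right-linear G, whose characteristic sets have size (2n/ηε)^{O(1/η)}. The implied constants depend only on Σ.*

The two algorithms differ in just two definitions, which we give for the *general mode* and the *linear mode*. The linear mode is used only on right-linear targets.

This section describes a procedure that may ask for the length of a shortest completion of any string. It refines a set of experiments as in Angluin (1987), and decomposes languages by shortest length as is customary for simple grammars. Section 7 analyzes the procedure and removes the queries.

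**Types and parses.** Write w⁻¹K = {z : wz ∈ K}. Let K be nonempty and prefix-free. Its *norm function* ν_K(w) is the length of a shortest string in w⁻¹K, or ∞ if there is none. Put ‖K‖ = ν_K(λ). Appending a letter to w lowers ν_K(w) by at most one. If K′ is also nonempty and prefix-free, then

$$\nu_{KK'}(w)=\begin{cases}\nu_K(w)+\|K'\| & \text{if no proper prefix of } w \text{ is in } K,\\ \nu_{K'}(z) & \text{if } w=yz \text{ with } y\in K.\end{cases}\tag{1}$$

The *canonical string* of K is the alphabetically first of its shortest strings. For 1 ≤ j ≤ ‖K‖ define two prefix-free languages.

- The *head* hd_j K consists of the strings y at which ν_K first takes the value ‖K‖ − j. Its norm function is ν_K(w) − ‖K‖ + j if no proper prefix of w is in the head, and ∞ otherwise.
- The *tail* tl_j K is c⁻¹K, where c consists of the first j letters of the canonical string.

Let E be a finite prefix-closed set of strings containing λ, the *experiments*. We say K *splits at j* if K and (hd_j K)(tl_j K) have the same norm function on E. It always splits at ‖K‖. For K ≠ {λ}, the *cut* of K is the least j at which K splits in the general mode, and is ‖K‖ in the linear mode. We omit the subscript of hd and tl when it is the cut.

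The *type* of K consists of its cut and the restriction of ν_{hd K} to E. The cut is called the *weight* of the type. The *parse* of K is the string of types defined by

$$\pi(\{\lambda\})=\lambda,\qquad \pi(K)=\operatorname{type}(K)\,\pi(\operatorname{tl}K).$$

Its total weight is ‖K‖. The parse of the empty language is a special symbol.

**LEMMA 1.** *In the general mode, if K ≠ {λ}, then K and KK′ have the same cut and type, and π(KK′) = π(K)π(K′).*

*Proof.* For j ≤ ‖K‖, equation (1) gives hd_j(KK′) = hd_j K and tl_j(KK′) = (tl_j K)K′. For fixed K′, it also shows that the values of ν_K and of ν_{KK′} on a prefix-closed set determine each other. Apply this to K and to (hd_j K)(tl_j K). It follows that KK′ splits at j exactly when K does. So the cuts and types agree, and the last assertion follows by induction on ‖K‖. ∎

The parse can be computed deterministically from values of ν_K, in time polynomial in ‖K‖ and the size of E. The computation asks only about strings of length at most ‖K‖ + e + 1, where e is the length of the longest experiment. Hence, if two languages have different parses, running it on both yields such a string on which their norm functions differ.

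**Stacks and steps.** Fix a simple grammar R with nonempty language L, at most n rules, and thickness τ. We consider only its useful rules and their nonterminals. Write ν for ν_L and ‖α‖ for ‖L(α)‖.

A *prefix* is a prefix of a string of L. It is *open* if it is not in L. The leftmost derivation of a prefix u leaves a string γ(u) of nonterminals, its *stack*, and u⁻¹L = L(γ(u)). For open u, the first symbol of the stack is top(u). The *completion* ū is u followed by the canonical string of u⁻¹L.

The cut, type and parse of u are those of u⁻¹L. The cut and type depend only on top(u), and the cut is at most ‖top(u)‖. Moreover

$$\pi(u)=\varphi(\gamma(u)),\tag{2}$$

where φ is the morphism with φ(A) = π(L(A)). In the general mode these facts follow from Lemma 1. In the linear mode they hold because stacks have length at most one.

A *step* is a pair (u, a) such that ua is a prefix. It raises ν by at most τ. It is *canonical* if a is the first letter with ν(ua) = ν(u) − 1. This depends only on top(u) and a, so each nonterminal has one *canonical rule*.

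In the general mode, a step is *costly* if it is not canonical. In the linear mode, it is costly if at least two letters can follow u. All other steps are *free*. In either mode free steps are canonical, and a nonterminal that admits a costly step has a noncanonical rule.

For a finite set U of prefixes, let N_m(U) be the set of prefixes reached from members of U by paths with at most m costly steps. It is finite, because free steps lower ν.

**LEMMA 2.** *Suppose λ ∈ U, and let d(A) be the least i such that A is the top of a member of N_i(U). If d(A) > m for some A, then there are nonterminals B₀, …, B_m with d(B_i) = i, and leftmost derivations B_i ⇒\* y_i B_{i+1} δ_i for i < m. Each y_i consists of one costly step followed by free steps.*

*Proof.* Every d(A) is finite because λ ∈ U. Let d(B) = i + 1, and take a path from U with i + 1 costly steps that ends with B on top. Let its last costly step be taken at v, with top A. Then v ∈ N_i(U).

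We claim that B reaches the top before the expansion of A is finished. In the linear mode nothing lies below A, so this is clear. In the general mode, if the claim failed, we could finish A by canonical steps instead and reach B within N_i(U), which is impossible.

So A ⇒\* yBδ with y of the required form. We have d(A) ≤ i, and d(A) < i would give d(B) ≤ i. Hence d(A) = i. Repeat the argument downward from a nonterminal with d > m. ∎

**The procedure at level m.** All choices below are made in a fixed order. Begin with E = {λ}.

*Stage 1.* Set Q = {λ}. Look for u ∈ Q, a step (u, a), and an open prefix v reached from ua by zero or more canonical steps, such that no member of Q has the type of v. While there is such a v, add it to Q. The members of Q *represent* their types.

*Stage 2.* For all open u, u′ ∈ N_m(Q), with K = u⁻¹L and K′ = u′⁻¹L, check the following.

(i) For every step (u, a), we have π(a⁻¹K) = π(a⁻¹ hd K) π(tl K).

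(ii) If u and u′ have the same type, then π(a⁻¹ hd K) = π(a⁻¹ hd K′) for every letter a.

Condition (i) is trivial in the linear mode. In the general mode its right side is the parse of a⁻¹((hd K)(tl K)), by Lemma 1. So if (i) fails, we find a string w on which the norm functions of K and (hd K)(tl K) differ. If (ii) fails, we find w on which those of hd K and hd K′ differ. In either case add the prefixes of w to E and return to Stage 1.

*Stage 3.* Form a simple grammar H whose nonterminals are the represented types. If u ∈ Q has type X and (u, a) is a step, include the rule

$$X\to a\,\pi(a^{-1}\operatorname{hd}K),\qquad K=u^{-1}L.$$

Derivations start from the string π(L), which can be replaced by a new start symbol at the end. By (i) and Stage 1, all the types that occur here are represented.

We say H is *correct at* an open prefix u, with π(u) = Xρ, if X is a nonterminal of H and the following holds for each letter a: ua is a prefix exactly when H has a rule X → aξ, and in that case π(ua) = ξρ. By (2) and cancellation, this depends only on top(u).

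If H is correct at u, then the rules of X determine which letters can follow u and how each changes ν, since ν is the weight of the parse. They therefore determine which steps at u are canonical and which are costly.

*Stage 4.* Let W be the set of all prefixes of the completions ū, where u ranges over the prefixes queried in Stages 1 to 3. The hypothesis H *passes* if it is correct at every open member of N_m(W).

Stage 4 resembles the conformance test of Chow (1978), with m in the role of the number of extra states.

**LEMMA 3.** *The procedure halts, and has the following properties.*

(a) *H is correct at every open member of N_m(Q).*

(b) *If every nonterminal of R is the top of some prefix at which H is correct, then H passes and L(H) = L.*

(c) *The queried strings and their completions have length polynomial in n, τ and m. The running time is polynomial in these quantities and in the sizes of the sets N_m computed. The number of queries is (2nτm)^{O(m)} in the general mode and n^{O(1)}2^{O(m)} in the linear mode.*

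*Proof.* Each nonterminal has a cut between 1 and τ, which cannot decrease as E grows. A failure of (i) raises the cut of top(u). A failure of (ii) either raises some cut, or leaves all cuts unchanged and increases the number of types of nonterminals. There are at most n such types. Hence there are at most n²τ returns to Stage 1.

(a) The parse of a member of Q contains only represented types. Suppose the same is true of an open u ∈ N_m(Q). Then (ii), applied to u and its representative, and (i), applied to u, show that H is correct at u. It follows that each π(ua) also contains only represented types. Now use induction along the paths from Q.

(b) Here H is correct at every open prefix. By induction, H reads exactly the prefixes of L and has stack π(u) after reading u. This stack is null exactly when u ∈ L.

(c) The set Q has at most n members. Each has ν ≤ nτ, and so has polynomial length. The members of N_m(Q) have ν ≤ (n + m)τ and polynomial length. Each return to Stage 1 lengthens the longest experiment by at most (n + m + 1)τ + 2. So E has polynomial size, and all queries in Stages 1 to 3 have polynomial length. Since ν(u) ≤ τ(|u| + 1) for every prefix u, the same holds for their completions and for the queries of Stage 4. The bound on the running time follows.

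A path from u with at most m costly steps has length at most D = ν(u) + m(τ + 1). In the general mode it is determined by its length and by the positions and letters of its costly steps. So there are at most (|Σ|(D + 1))^{m+1} such paths. In the linear mode it is determined by its costly letters and the number of final free steps. So there are at most (τ + 1)|Σ|^{m+1} such paths, and here τ ≤ n + 1. The number of queries is at most a polynomial times the square of the relevant bound. ∎

## 7. EFFICIENT INFERENCE

Fix a simple grammar G with n rules and an η-thinning **R** of it. Both of our estimates use an encoding argument, of the kind familiar from switching and sunflower lemmas (see Alweiss et al., 2021).

**LEMMA 4.** *Let ℬ be a collection of subsets of G. Suppose each R ∈ ℬ has a subset D(R) of at least m rules, and call R⁻ a* reduct *of R if R − D(R) ⊆ R⁻ ⊆ R. If each subset of G is a reduct of at most s members of ℬ, then Pr[**R** ∈ ℬ] ≤ s(1 − η)^m.*

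*Proof.* By independence,

$$\Pr[\mathbf R=R]=\Pr[\mathbf R\text{ is a reduct of }R]\prod_{e\in D(R)}p_e\le(1-\eta)^m\Pr[\mathbf R\text{ is a reduct of }R].$$

Sum over R ∈ ℬ. ∎

The first estimate says that a wrong hypothesis seldom passes. It does not depend on n, which is what allows the algorithm to work without a bound on the size of the grammar.

**LEMMA 5.** *The probability that L(**R**) is nonempty and the procedure at level m passes a hypothesis H with L(H) ≠ L(**R**) is at most (1 − η)^m.*

*Proof.* Let R be such an outcome. By Lemma 3(b), some nonterminal is not the top of any member of N_m(W). Apply Lemma 2 with U = W, and let D(R) consist of the canonical rules of B₁, …, B_m. We show that any reduct R⁻ determines R.

None of B₁, …, B_m is the top of a member of W. Hence R⁻ generates ū for every prefix u queried in Stages 1 to 3. Since L(R⁻) ⊆ L(R), all the queries of those stages have the same answers for R⁻ as for R, and the queried prefixes have the same completions. So R⁻ determines H and W.

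The set W is prefix-closed, and H is correct at all open members of N_m(W). By induction along paths from λ, therefore, H and W determine N_m(W) and the steps that can be taken from its members. Since G is simple, it determines the rule used in each of these steps. All these rules are in R, and they include D(R). Adding them to R⁻ gives R. Apply Lemma 4 with s = 1. ∎

The second estimate says that a logarithmic level reaches every nonterminal. The idea is that an unreached nonterminal forces two parts of the grammar to behave alike for a long time. The rules of one part can then be recovered from those of the other.

**LEMMA 6.** *Let ℓ, t ≥ 1 and m ≥ 2ℓ. Consider the event that L(**R**) is nonempty, **R** has thickness at most t, and, for the final set Q at level m, some nonterminal is not the top of any member of N_m(Q). Its probability is at most n²t²(1 − η)^ℓ.*

*Proof.* Let R be such an outcome. Apply Lemma 2 with U = Q. Choose v₁ ∈ N₁(Q) with top B₁, and put v_{i+1} = v_i y_i. Then v_i lies in N_i(Q) and has top B_i. We use throughout that H is correct on N_m(Q).

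We first find an index s with 1 ≤ s ≤ ℓ, a prefix x′ ∈ N_{s−1}(Q), and a number j with 1 ≤ j ≤ ‖B_s‖, having the following properties.

1. The parses of v_s and x′ begin with a common string of types of weight j.
2. Along the path y_s ⋯ y_{s+ℓ−2} from v_s, the value of ν stays above ν(v_s) − j. (The path is null if ℓ = 1.)
3. The stack of x′ begins with a string δ with ‖δ‖ ≥ j, obtained from one nonterminal A by p canonical steps, where 0 ≤ p < t.

Write π(v₁) = Xρ, and let j₀ be the weight of X.

*Case 1: ν stays above ν(v₁) − j₀ along y₁ ⋯ y_{ℓ−1}.* Take s = 1 and j = j₀. Let x′ be the representative of X, and take A = top(x′) and p = 0. This case always applies in the linear mode, since there j₀ = ‖B₁‖ and the path does not finish B₁.

*Case 2: otherwise.* Let y be the shortest prefix of y₁ ⋯ y_{ℓ−1} with ν(v₁y) = ν(v₁) − j₀. Let s ≥ 2 be least such that y₁ ⋯ y_{s−1} = yz for some z. Then z consists of canonical steps.

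Since H is correct along the path, π(v₁y) = ρ. By the definition of the parse, ρ is also the parse reached from v₁ by j₀ canonical steps. From two prefixes with equal parses at which H is correct, the canonical steps read the same letter and lead to equal parses again. So the prefix x′ reached from v₁ by p = j₀ + |z| canonical steps has π(x′) = π(v_s). It lies in N₁(Q), because canonical steps are free in the general mode.

Take A = B₁ and j = ‖B_s‖. Property 1 follows from (2). Property 2 holds because the path does not finish B_s. The occurrence of B_s at v_s lies inside the expansion of B₁, and ν(v_s) = ν(v₁) − p. Hence p + j ≤ ‖B₁‖, which gives property 3.

In either case, call a string *shallow* from a prefix x if it can be read from x with fewer than ℓ costly steps while ν stays above ν(x) − j. We claim that v_s and x′ have the same shallow strings, with the same costly steps, and that the same letters can follow each shallow string from both.

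This is proved by induction on the string. The prefixes involved lie in N_{s+ℓ−1}(Q) ⊆ N_m(Q), so H is correct at them. By property 1, their parses begin with a common nonnull string of types, whose weight is j plus the change in ν so far. The first of these types determines the next steps, their costs, and their effect on both parses.

Let D(R) contain one noncanonical rule of each of the ℓ distinct nonterminals B_s, …, B_{s+ℓ−1}. We show that any reduct R⁻, together with (B_s, A, p, j), determines R.

No canonical rule has been removed. So R⁻ and R agree on which nonterminals derive terminal strings, on their norms, and on their canonical rules. In particular R⁻ determines δ. We restore the missing rules in rounds i = 0, …, ℓ − 1. At the start of round i, the current grammar lies between R⁻ and R, and contains the removed rules of B_s, …, B_{s+i−1}.

Consider the strings that are shallow from x′ and have at most i costly steps. By property 3 they are read within δ. Every nonterminal on top during or after such a string has d ≤ s − 1 + i, so it is not one of B_{s+i}, …, B_{s+ℓ−1}. Thus the current grammar contains all of its useful rules in R. We can therefore list these strings y from δ and the current grammar, together with the letters a that can follow them.

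For each such pair, add the rules that G uses to read ya from B_s. By the claim, all of them are in R. By property 2 and the claim, y_s ⋯ y_{s+i−1} is among the strings listed. It brings B_{s+i} to the top, so the removed rule of B_{s+i} is restored.

After ℓ rounds we have R. There are at most n²t² choices of (B_s, A, p, j), so Lemma 4 gives the bound. ∎

*Proof of Theorem 3.* Let m₀ be least with (1 − η)^{m₀} ≤ ηε/2. On a sample S, the algorithm runs the procedure at levels m₀, m₀ + 1, …, answering each query with ν_S. It outputs the first hypothesis that passes and generates every string of S. Treating absence from the sample as provisional negative evidence is a standard device (see Lange, Zeugmann, and Zilles, 2008).

The sample S is itself the language of a right-linear simple grammar, its prefix tree, whose number of rules and thickness are at most the size of S. So Lemma 3 applies to these runs. Every set N_m consists of prefixes of S, so each level takes polynomial time. Once m reaches the size of S, the set N_m(Q) contains all prefixes. Then H passes and L(H) = S. Hence the algorithm runs in polynomial time.

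Now consider the procedure run on L = L(**R**) with true answers. By Lemma 5, the probability that a wrong hypothesis passes at any level m ≥ m₀ is at most

$$\sum_{m\ge m_0}(1-\eta)^m\le\varepsilon/2 .$$

For each t, let ℓ_t ≥ 1 be least with n²t²(1 − η)^{ℓ_t} ≤ ε/(4t²), and put m_t = max(m₀, 2ℓ_t). Apply Lemma 6 at level m_t and sum over t. By Lemma 3(a) and (b), the hypothesis at level m_τ passes, except with probability less than ε/2.

So with probability at least 1 − ε, either L is empty, or the first level m\* ≥ m₀ whose hypothesis passes satisfies m\* ≤ m_τ = O(μ) and that hypothesis generates L. In the latter case, let C consist of the completions of all prefixes queried at levels m₀, …, m\*.

If C ⊆ S ⊆ L, then ν_S agrees with ν_L on every query at those levels. The algorithm on S therefore repeats the runs on L and outputs the hypothesis of level m\*. Thus C is characteristic. Lemma 3(c) gives the stated bounds on its size. ∎

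## 8. VARIATIONS OF THE HYPOTHESES

We cannot take ε = 0 in Theorem 2. With positive probability a uniform thinning deletes nothing, so Gold's theorem would apply. Nor can the constant bound on ambiguity be relaxed to a logarithmic one.

**THEOREM 4.** *For each η there are c and ε > 0 with the following property. No inference machine succeeds with probability at least 1 − ε on the uniform η-thinning of every null-free context-free grammar in which each string w has at most c log(|w| + 1) parse trees.*

*Proof.* Put θ = 1 − (1 − η)², and let b_i be least with θ^{b_i} ≤ 1/(2i(i + 1)). Then b_i ≤ c log(i + 1) for a suitable c. Let G_n have start symbol A and rules A → X_{i,r} and X_{i,r} → a^i, for i ≤ n and r ≤ b_i. Its thinning generates {a, …, aⁿ} with probability at least 1 − ∑_i θ^{b_i} ≥ 1/2. The thinning of A → aA | a generates a⁺ with probability (1 − η)².

If ε is less than both of these numbers, the machine must infer a⁺ and every {a, …, aⁿ}. But a⁺ has no telltale in this family, contradicting Angluin's Corollary 1. ∎

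The next theorem concerns the amount of data, and holds regardless of running time.

**THEOREM 5.** *Let |Σ| ≥ 3 and η ≤ 1/4. Suppose that an algorithm has, with probability at least 3/4, a characteristic set of size at most s(n) for the uniform η-thinning of every right-linear simple grammar with at most n rules. Then s(n) ≥ n^{Ω(1/η)} for all large n. If the same holds for all simple grammars, then s(n) ≥ n^{Ω((log log n)/η)}. The latter bound needs only targets of thickness O((η⁻¹ log n)²).*

*Proof.* We use the letters 0, 1 and #. For a parameter h we construct k simple grammars Γ_x, each with the same number g = O(h) of rules. They generate distinct languages F − F_x, where F_x ⊆ F and each string w lies in at most |w| of the sets F_x.

In the right-linear case, let x range over {0,1}^h, with F = {0,1}^h# and F_x = {x#}. Use one chain of states for "the input so far agrees with x" and another for "it has already differed." This takes 4h − 2 rules, and k = 2^h.

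In the general case, let Y₀ stand for the null string, and take the rules

$$Z\to \#\,Y_h,\qquad Y_i\to 0\,Y_{i-1}\mid 1\,Z\,Y_{i-1}\quad(1\le i\le h).$$

The language F = L(Z) encodes the finite trees in which each node has h slots, each empty or holding a child. For x ∈ {1, …, h}^h, let F_x encode the trees that have a node at address x. Then F − F_x is generated from A₁ by adding

$$A_i\to \#\,Y_{x_i-1}C_i,\qquad C_i\to 0\,Y_{h-x_i}\quad(i\le h),\qquad C_i\to 1\,A_{i+1}Y_{h-x_i}\quad(i<h).$$

This takes 5h rules, and k = h^h. In any subgrammar, Z can derive a terminal string only if all the rules Y_i → 0Y_{i−1} are present. It follows that every subgrammar has thickness O(h²).

Now let G begin with a complete binary tree of rules of depth t. At each leaf, place a private copy of Γ_x, with x chosen uniformly and independently. Number the rules of each copy from 1 to g, so that the deletions may be taken independent of the choices of x.

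Put q = 1 − η. Let I count the leaves whose path and copy both survive whole, so that 𝔼I = (2q)^t q^g. Take the least t with 𝔼I ≥ 2. Then t = O(1 + ηg). Grouping pairs of leaves by the length of their common path gives

$$\mathbb E I^2\le \mathbb E I+(\mathbb E I)^2\sum_{i\ge0}2^{-i-1}q^{-i}\le 2(\mathbb E I)^2 .$$

Hence Pr[I > 0] ≥ 1/2. The grammar G has at most 2^t(g + 2) rules. For large n, this is at most n for a suitable h = Θ(η⁻¹ log n).

Conditional on I > 0, the algorithm has a characteristic set of size at most s(n) with probability at least 1/2. So we can fix the deletions, and all choices of x except the one at the first surviving leaf, in such a way that this happens for at least k/2 values of that x. If u spells the path to this leaf, the targets have the form L_x = L′ − uF_x. Let C_x be the characteristic sets.

For two of these values x ≠ x′, either C_x meets uF_{x′} or C_{x′} meets uF_x. Otherwise C_x ∪ C_{x′} would lie in both targets, and the output on it would generate both. So some C_x meets at least (k/2 − 1)/2 of the sets uF_{x′}. A string meets at most as many of them as it has letters. Therefore s(n) ≥ k/4 − 1/2, which gives both bounds. ∎

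## 9. REMARKS

The language identified is that of the thinned grammar, which may differ greatly from the original. Thinning does not, however, confine the target to structurally simple languages. In the tree construction of Theorem 5, place copies of any unambiguous null-free context-free grammar at the leaves. For η ≤ 1/4, some copy survives whole and reachable with probability at least 1/2. So when ε < 1/2, the class inferred by the machine of Theorem 2 for Example 2 contains, for each language K of such a grammar, a language L with u⁻¹L = K for some u.

We have proved no bound on the time or the data used by the machine of Theorem 2. We do not know whether the quasi-polynomial bound of Theorem 3 extends to all unambiguous context-free grammars. For simple grammars of polynomial thickness, with η and ε fixed and at most 1/4, the best exponent lies between order log log n and order log n.
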